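# Optimal Round–Privacy Trade-offs for Gaussian Simulation of Pure Differential Privacy, with an Application to Contingency Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to achieve Gaussian differential privacy (GDP) is to add Gaussian noise to a multivariate statistic and post-process the result. We determine how well this design can reproduce pure differentially private mechanisms on categorical data. We allow arbitrary statistics, arbitrary post-processing and $r$ adaptive rounds. For $0<\varepsilon\le1$ and $d$ above an absolute constant, the GDP budget needed to simulate every $\varepsilon$-differentially private mechanism with $d$ outputs, within total variation distance $1/4$, is of order
$$\varepsilon\,(\log d)^{1/(2^{r+1}-2)}.$$
The upper and lower bounds match up to absolute constants for all $r$. Thus a single Gaussian release loses a factor $\sqrt{\log d}$, and $\log_2\log\log d+O(1)$ rounds are necessary and sufficient to reduce the loss to a large enough constant. The lower bound holds for selecting the largest one-way margin of a contingency table with $d$ binary attributes. For that task, with budget $\mu\le1$, success probability $2/3$ and enough records, the optimal $r$-round error is of order $(\log d)^{1+1/(2^{r+1}-2)}/\mu$. For a fixed number of rounds of Laplace mechanisms calibrated by $L_1$-sensitivity, the simulation loss is $(\log d)^{1/r}$, up to a factor $(\log\log d)^{1/r}$.

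## 1 Introduction

The Gaussian mechanism is a basic building block of differentially private data analysis. Given a data set $S\in\mathcal X^n$, a curator computes a statistic $\theta(S)\in\mathbb R^p$ and publishes
$$\mathrm{Proc}\{\theta(S)+Z\},\qquad Z\sim\mathcal N(0,I_p).\tag{1}$$
If $\theta$ has $L_2$-sensitivity at most $\mu$, this release is $\mu$-GDP (Dong et al., 2022).

Much effort has gone into choosing $\theta$ and $\mathrm{Proc}$. Kim et al. (2022) restrict the noise to the span of the sensitivity space and apply James–Stein shrinkage. They also find that, at high privacy, Gaussian mechanisms are more accurate than Laplace mechanisms with the same GDP guarantee. Balle and Wang (2018) and Kim et al. (2026) study other forms of denoising. All these Gaussian procedures have the form (1), which raises the question of what (1) can achieve with the best possible statistic and post-processing.

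There is a reason to hope that it achieves everything pure differential privacy (DP) does. By the universal conversion of Kim et al. (2022, Lemma 9), an $\varepsilon$-DP mechanism is $\mu$-GDP with $\mu=2\Phi^{-1}\{e^\varepsilon/(1+e^\varepsilon)\}=O(\varepsilon)$. By the theorem of Blackwell (1953), its output on any one pair of neighboring data sets is then a post-processing of a Gaussian mechanism with that parameter. However, this post-processing depends on the pair. We ask for one Gaussian procedure that works for all data sets at once.

The answer depends on how many times (1) may be used adaptively. Put
$$\beta_r=\frac1{2^{r+1}-2},\qquad\text{so that}\qquad \beta_1=\frac12,\quad\beta_2=\frac16,\quad\beta_3=\frac1{14}.$$
Our main result, Theorem 7, concerns $\varepsilon\le1$ and large $d$. It shows that simulating all $\varepsilon$-DP mechanisms with $d$ outputs in $r$ rounds, within total variation distance $1/4$, takes a budget of order $\varepsilon(\log d)^{\beta_r}$.

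The principal contribution is the lower bound. It allows nonlinear, randomly chosen statistics of any dimension, computed from the raw records. Its proof splits the Gaussian noise into independent pieces, one for each group of records. A Gaussian round then becomes a round of messages, each carrying limited information and depending on only some of the groups. We bound the first round by a compression argument on a tree of resampled data sets, and we remove later rounds one at a time.

The closest earlier work concerns private selection among $d$ candidates. Steinke (2025) asked whether adaptive Gaussian answers to low-sensitivity queries can match the $O(\log d)$ error of the exponential mechanism (McSherry and Talwar, 2007), and gave a binary-tree method with error $O(\log^{3/2}d)$. Leeman and Manurangsi (2025) improved this to $\log d\,(\log\log d)^{O(1)}$. These are upper bounds that use scalar queries and a number of rounds growing with $d$. We allow a vector-valued statistic in each round and obtain matching bounds for every number of rounds.

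Known selection lower bounds, such as that of Steinke and Ullman (2017), apply to all private mechanisms, so they cannot separate (1) from the exponential mechanism. Optimality results for Gaussian noise (Nikolov and Tang, 2023; Wei et al., 2026) concern unbiased or additive releases of a given statistic. Round hierarchies are known in the local model (Joseph et al., 2019), but there each message depends on one record, whereas our statistics may depend on the whole data set.

Several of our tools have precedents:

- Sampling from public proposals is standard in channel simulation (Harsha et al., 2010; Li and El Gamal, 2018) and has been used for private mechanisms (Feldman and Talwar, 2021).
- Releasing the gap between the best and second-best candidates goes back to stability-based methods (Thakurta and Smith, 2013).
- Round elimination comes from communication complexity (Miltersen et al., 1998).
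- The information inequalities in Appendix A are of the kind used by McGregor et al. (2010) and Russo and Zou (2016).

Section 1.1 defines the model. Section 2 constructs the simulation and Section 3 proves its optimality. Section 4 compares Gaussian and Laplace noise, and Section 5 treats selection from contingency tables. Section 6 discusses limitations. All proofs are in the Appendix.

### 1.1 Differential privacy and multi-round Gaussian mechanisms

The sample space $\mathcal X$ is finite throughout. Logarithms are natural unless marked, and $c,C$ denote positive absolute constants. We write $S\sim S'$ if two data sets differ in one record, and
$$\Delta_s(\theta)=\max_{S\sim S'}\|\theta(S)-\theta(S')\|_s .$$

Let $P_S$ be the output law of a mechanism $M$ on $S$. The mechanism is $\varepsilon$-DP if $P_S\le e^\varepsilon P_{S'}$ for all $S\sim S'$ (Dwork et al., 2006). It is $\mu$-GDP if, for all $S\sim S'$, testing $P_S$ against $P_{S'}$ is at every level at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$.

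**Definition 1.** An *$r$-round Gaussian mechanism* draws a seed $U$ independently of the data, observes
$$Y_t=\theta_t(S;U,Y_1,\dots,Y_{t-1})+Z_t,\qquad t=1,\dots,r,$$
and outputs a function of $(U,Y_1,\dots,Y_r)$. The $Z_t$ are independent standard Gaussian vectors of arbitrary finite dimension. The mechanism has *budget* $\mu$ if there are constants $\mu_t$ with $\sum_t\mu_t^2\le\mu^2$ such that $\Delta_2(\theta_t)\le\mu_t$ for every seed and history.

Such a mechanism is $\mu$-GDP by the composition theorem of Dong et al. (2022). Correlated and rank-deficient noise are covered by whitening the statistic. In particular, all the Gaussian-type mechanisms of Kim et al. (2022) have one round.

**Definition 2.** A mechanism *$\eta$-simulates* $M$ if, on every data set $S$, its output law is within total variation distance $\eta$ of $P_S$. Let $\mu_r^*(d,\varepsilon)$ be the infimum of all $\mu$ with the following property: for every $\mathcal X$ and $n$, every $\varepsilon$-DP mechanism with at most $d$ outputs is $1/4$-simulated by an $r$-round Gaussian mechanism with budget $\mu$.

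## 2 Gaussian simulation in $r$ rounds

Let $M$ be $\varepsilon$-DP, with any output space. Choose a probability measure $Q$ and a number $\Lambda\ge0$ such that
$$f_S:=\frac{dP_S}{dQ}\le e^\Lambda\quad\text{for all }S.\tag{2}$$
If $M$ has $d$ outputs, the uniform distribution gives $\Lambda=\log d$. For any $M$, taking $Q=P_{S_0}$ gives $\Lambda=n\varepsilon$. There are finitely many data sets, so we may choose the densities to satisfy (2), and $f_S\le e^\varepsilon f_{S'}$ for $S\sim S'$, at every point.

### 2.1 From sampling to search

The seed consists of finitely many proposals $\omega_i\sim Q$ and standard exponential variables $E_i$, all independent. Define the score of proposal $i$ by
$$z_i(S)=\{E_i+\log f_S(\omega_i)-\Lambda\}_+ .$$

**Lemma 1.**

(i) If $S\sim S'$, then $|z_i(S)-z_i(S')|\le\varepsilon$.

(ii) For every $S$, the scores are independent copies of $(w-\Lambda)_+$, where $w$ is standard exponential.

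(iii) Suppose a procedure uses only the scores and independent randomness, and either fails or returns an index $\hat\imath$. If it returns an index with positive score with probability at least $1-\eta$, then the law of $\omega_{\hat\imath}$ is within total variation distance $\eta$ of $P_S$. The output on failure may be arbitrary.

It therefore suffices to find a positive score.

### 2.2 A search with growing gaps

Index $2^b$ proposals by binary strings of length $b$. We try to learn the index of the largest score, a block of bits at a time. Fix integers $0=b_0<b_1<\dots<b_s=b$, and put
$$\tau_t=\sqrt{8b_t},\qquad a_t=\frac{100\,\tau_t}{1+b_{t-1}}.$$

**Algorithm 1.** Start with the empty prefix. For $t=1,\dots,s$:

1. For each extension $v$ of the current prefix to length $b_t$, let $m_v(S)$ be the largest score among indices beginning with $v$.
2. Release the vector with coordinates
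$$Y_{t,v}=a_t\Big\{m_v(S)-\max_{v'\ne v}m_{v'}(S)\Big\}_++Z_{t,v}.$$
3. Replace the prefix by the first $v$ with $Y_{t,v}>\tau_t$. If there is none, fail.

Return the final string.

Once $l$ bits are known, only a fraction $2^{-l}$ of the competitors remain, and the leader is typically ahead of them by order $1+l$. Against Gaussian noise, a gap of this size carries order $(1+l)^2$ bits. Each round can therefore roughly square the number of known bits.

**Lemma 2.** Let $b\ge\max(2\Lambda,8)$. On every data set, Algorithm 1 fails with probability at most $e^{-1}$, and it returns an index with score zero with probability at most $e^{-3b}$. The statistic in round $t$ has $L_2$-sensitivity at most $800\,\varepsilon\sqrt{b_t}/(1+b_{t-1})$.

Choosing the $b_t$ suitably and running several copies in parallel gives the upper bound.

**Theorem 3.** Let $\varepsilon>0$, $r\ge1$ and $0<\eta\le1/4$. Every $\varepsilon$-DP mechanism satisfying (2) is $\eta$-simulated by an $r$-round Gaussian mechanism with budget at most
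$$C\varepsilon\sqrt{\log(1/\eta)}\;\{\Lambda+\log(1/\eta)\}^{\beta_r}.$$

## 3 Lower bounds for multi-round Gaussian mechanisms

### 3.1 A random table

Let $\mathcal X=\{0,1\}^d$ with $d\ge e^{24}$. Let $B=2^K-1$ be the largest number of this form not exceeding $(\log d)/24$. Then
$$(\log d)/72\le B\le(\log d)/24.$$
Consider a data set $X$ with $B$ rows and $d$ columns, whose entries are independent Bernoulli variables with mean $e^{-22}$. With high probability some column consists entirely of ones. We show that it is hard to find a column that is even close to this.

Partition the rows into groups $G_1,\dots,G_K$ of sizes $L_j=2^{j-1}$. A column is *heavy on $G_j$* if at least half of its entries in $G_j$ are ones. For a fixed column,
$$\mathbb P(\text{heavy on }G_j)\le2^{L_j}e^{-11L_j}\le e^{-10L_j}.\tag{3}$$
A column is *$k$-good* if it is heavy on each of $G_1,\dots,G_k$.

Fix $\kappa\ge1$. Consider $t$-round Gaussian mechanisms on the rows in $G_1\cup\dots\cup G_k$ that have sensitivity at most $\kappa$ in every round and output a list of at most $e^{L_k}$ columns. Let $\pi_t(k)$ be the supremum, over these mechanisms, of the probability that the list contains a $k$-good column.

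### 3.2 One round

**Lemma 4.** For $1\le k\le K$, we have $\pi_1(k)\le6\kappa^2/L_k$.

The proof writes the release as a sum of $k$ noisy messages, where message $j$ depends only on $G_j,\dots,G_k$. Messages from large groups carry much information, but they do not change when the smaller groups are resampled. Resampling along a tree thus produces many distinct columns that are heavy on $G_k$, at an average information cost of $O(\kappa^2)$ per attempt. By (3), each such column must cost order $L_k$.

### 3.3 Eliminating a round

**Lemma 5.** Let $t\ge2$ and $1\le j<k\le K$, and suppose $L_k\ge16\kappa^2L_j^2$. Then
$$\pi_t(k)\le\pi_{t-1}(j)+4t\kappa^2L_ke^{-L_j}+e^{-L_k/4}.$$

The first $j$ groups move the last statistic by at most $2\kappa L_j$. We can remove their effect on the last round at the cost of enlarging the list. Few columns in the enlarged list are heavy on $G_k$, and keeping only those makes the list short again.

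Combining the two lemmas gives the following bound.

**Proposition 6.** Consider an $r$-round Gaussian mechanism with budget $\kappa$ on $B$ records from $\{0,1\}^d$. Suppose that, on every data set with an all-ones column, it outputs with probability at least $2/3$ a column having at least $0.99B$ ones. Then
$$\kappa\ge\max\{2,\;B^{\beta_r}/12\}.$$

### 3.4 The optimal budget

For scores $q_1,\dots,q_d$ of sensitivity at most one, the exponential mechanism outputs $J=j$ with probability proportional to $\exp\{\varepsilon q_j(S)/2\}$. It is $\varepsilon$-DP (McSherry and Talwar, 2007). Comparing each candidate with the best one gives
$$\mathbb P\Big\{\max_jq_j(S)-q_J(S)>\frac{4\log d}{\varepsilon}\Big\}\le\frac1d .\tag{4}$$
When the scores are column sums, it therefore solves the task of Proposition 6 once each row is repeated $O(1/\varepsilon)$ times.

**Theorem 7.** For all $d\ge e^{24}$, $r\ge1$ and $0<\varepsilon\le1$,
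$$c\,\varepsilon(\log d)^{\beta_r}\le\mu_r^*(d,\varepsilon)\le C\,\varepsilon(\log d)^{\beta_r}.$$
The lower bound holds for the exponential mechanism applied to the column sums of $n$ records from $\{0,1\}^d$, whenever $n\ge401(\log d)/\varepsilon$.

**Corollary 8.** Fix a sufficiently large constant $A$. For $d\ge e^{24}$ and $0<\varepsilon\le1$, the smallest $r$ with $\mu_r^*(d,\varepsilon)\le A\varepsilon$ is $\log_2\log\log d+O(1)$. The bound on the remainder depends only on $A$.

*Remark.* The lower bound uses the budget in only two ways. Each round has sensitivity at most $\mu$, and the transcripts on neighboring data sets have Kullback–Leibler divergence at most $\mu^2/2$. Choosing the division of the budget adaptively therefore does not help.

## 4 Comparison between Gaussian and Laplace rounds

Define an *$r$-round Laplace mechanism of level $\nu$* as in Definition 1, but with independent standard Laplace coordinates in each $Z_t$ and with $\Delta_1(\theta_t)\le\nu$ in every round. Define $\nu_r^*(d,\varepsilon)$ as in Definition 2, using these mechanisms and their level.

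When only the $L_1$-sensitivity is known, the sharp GDP parameter of one such round is $-2\Phi^{-1}(e^{-\nu/2}/2)$ (Kim et al., 2022, Theorem 13). For $\nu\le1$ this is of order $\nu$. In that range, and for fixed $r$, levels and budgets are directly comparable.

**Theorem 9.** Fix $r\ge1$. For all $d$ sufficiently large in terms of $r$, and all $0<\varepsilon\le1$,
$$c\,\varepsilon\Big(\frac{\log d}{\log\log d}\Big)^{1/r}\le\nu_r^*(d,\varepsilon)\le C\,\varepsilon(\log d)^{1/r}.$$

To reach the exponent attained by $r$ Gaussian rounds, one thus needs $2^{r+1}-2$ Laplace rounds. The reason is that a gap of size $l$ carries order $l^2$ bits against Gaussian noise, but only order $l$ bits against Laplace noise.

## 5 Application to selection from contingency tables

A data set of records in $\{0,1\}^d$ defines a $2\times\dots\times2$ contingency table. Its one-way margins $q_1(S),\dots,q_d(S)$ count the records having each attribute. Suppose we wish to report an attribute whose margin is nearly the largest. The *error* of a reported attribute $J$ is $\max_jq_j(S)-q_J(S)$.

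By (4) and the universal conversion, the exponential mechanism achieves error $O((\log d)/\mu)$ with high probability under $\mu$-GDP. The next theorem gives the corresponding rate for Gaussian mechanisms.

**Theorem 10.** Let $d\ge e^{24}$, $r\ge1$ and $0<\mu\le1$.

(i) For any $d$ scores of sensitivity at most one, there is an $r$-round Gaussian mechanism with budget $\mu$ whose error, on every data set, is at most $C(\log d)^{1+\beta_r}/\mu$ with probability at least $2/3$.

(ii) Let the scores be the one-way margins, and let $n\ge(\log d)^{1+\beta_r}/\mu$. For every $r$-round Gaussian mechanism with budget $\mu$, there is a data set on which the error exceeds $c(\log d)^{1+\beta_r}/\mu$ with probability greater than $1/3$.

For $r=1$ the optimal error is of order $(\log d)^{3/2}/\mu$. No choice of statistic, noise covariance or shrinkage rule in (1) can close the $\sqrt{\log d}$ gap to the exponential mechanism. A second round reduces the gap to $(\log d)^{1/6}$.

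## 6 Discussion

The universal conversion from pure DP to GDP holds for each pair of neighbors separately. Theorem 7 gives the cost of realizing it on all data sets at once with a given number of Gaussian rounds.

The results have several limitations. The constants are large, and the simulation must evaluate the output probabilities of $M$, so we make no claim of practical efficiency. The matching bounds are for constant simulation error, and we have not determined the optimal joint dependence on $r$ and $\eta$. The Laplace bounds differ by a factor $(\log\log d)^{1/r}$.

Finally, the budget measures the privacy of the Gaussian releases themselves, as the usual analysis by composition and post-processing does. A particular post-processing may be more private than its input. Our lower bounds imply that a better guarantee for such a procedure would need an argument specific to that post-processing.

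## Appendix A Technical tools

We write $I$ for mutual information and $\mathrm{KL}$ for Kullback–Leibler divergence. For every reference law $Q$,
$$I(X;V)\le\mathbb E\,\mathrm{KL}(P_{V\mid X}\,\|\,Q).\tag{5}$$
If $Z\sim\mathcal N(0,\sigma^2I)$, then for every vector $\delta$ and event $A$,
$$\mathrm{KL}(Z+\delta\,\|\,Z)=\frac{\|\delta\|_2^2}{2\sigma^2},\qquad \mathbb P(Z+\delta\in A)^2\le e^{\|\delta\|_2^2/\sigma^2}\,\mathbb P(Z\in A).\tag{6}$$
The second statement follows by applying the Cauchy–Schwarz inequality to the likelihood ratio.

If $X$ has independent rows $X_i$, then $I(X_i;V\mid X_{<i})\le I(X_i;V,X_{>i}\mid X_{<i})=I(X_i;V\mid X_{-i})$. The chain rule therefore gives
$$I(X;V)\le\sum_iI(X_i;V\mid X_{-i}).\tag{7}$$

**Lemma A.1.** In the setting of Section 3.1, let $V$ be any random variable, and let $\mathcal U(V)$ be a set of at most $s$ columns. Let $H$ be the number of columns in $\mathcal U(V)$ that are heavy on $G_k$. For every $\lambda>0$,
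$$\lambda\,\mathbb EH\le I(X_{G_k};V)+s\,e^{\lambda-10L_k}.$$

*Proof.* Let $\mathbb E_0$ denote expectation under the product of the laws of $X_{G_k}$ and $V$. The columns are independent, so (3) gives
$$\mathbb E_0e^{\lambda H}\le(1+e^{\lambda-10L_k})^s.$$
The Donsker–Varadhan inequality states that $\lambda\mathbb EH\le I(X_{G_k};V)+\log\mathbb E_0e^{\lambda H}$. Combining the two bounds proves the claim. ∎

## Appendix B Proofs for Section 2

**Proof of Lemma 1.** For neighbors, $f_S(\omega)$ and $f_{S'}(\omega)$ either both vanish or have logarithms within $\varepsilon$ of each other. This proves (i).

By (2), $u+\Lambda-\log f_S\ge0$ for all $u\ge0$. Hence, for every event $A$,
$$\mathbb P\{z_i(S)>u,\ \omega_i\in A\}=\int_Ae^{-u-\Lambda}f_S\,dQ=e^{-u-\Lambda}P_S(A).$$
Taking $A$ to be the whole space proves (ii).

The same identity shows that, given any positive value of $z_i(S)$, the proposal $\omega_i$ has law $P_S$. This remains true after conditioning on the other scores and on the procedure's randomness, because these are independent of $(\omega_i,E_i)$. The output law is thus at least $(1-\eta)P_S$, which proves (iii). ∎

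**Proof of Lemma 2.** *Sensitivity.* Each coordinate of the statistic changes by at most $2a_t\varepsilon$ between neighbors. On each data set at most one coordinate is nonzero, so at most two coordinates change. The $L_2$-sensitivity is therefore at most
$$2\sqrt2\,a_t\varepsilon=800\,\varepsilon\sqrt{b_t}/(1+b_{t-1}).$$

*Noise.* Round $t$ has at most $2^{b_t}$ coordinates, so
$$\mathbb P\Big(\max_v|Z_{t,v}|\ge\tau_t\Big)\le2^{b_t}e^{-4b_t}\le e^{-3b_t}.\tag{8}$$
In the last round the extensions are single indices, and the statistic vanishes at an index with score zero. Returning such an index requires the event in (8) with $b_t=b$, which has probability at most $e^{-3b}$.

*Gaps.* By Lemma 1(ii), write $z_i=(w_i-\Lambda)_+$ with independent standard exponential $w_i$. Let $i^*$ maximize $w_i$. Since $\Lambda\le b/2$ and $b\ge8$,
$$\mathbb P(z_{i^*}\le b/50)\le\exp(-2^be^{-\Lambda-b/50})\le\exp(-e^{0.17b})<0.03.$$

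Let $w^*_{-i}=\max_{i'\ne i}w_{i'}$. For $g>0$, the exponential tail gives
$$\mathbb P(w^*_{-i}-g<w_i<w^*_{-i})\le(e^g-1)\,\mathbb P(w_i>w^*_{-i}).$$
Summing over $i$ shows that the expected number of $i\ne i^*$ with $w_i>w_{i^*}-g$ is at most $e^g-1$. By symmetry, all ordered pairs of distinct indices contribute equally to this expectation. A fraction at most $2^{-l}$ of these pairs share their first $l$ bits.

Now take $g=(1+l)/50$ and sum over $l$. The probability that, for some $l$, an index $i\ne i^*$ shares its first $l$ bits with $i^*$ and has $w_i>w_{i^*}-(1+l)/50$ is at most
$$\sum_{l\ge0}2^{-l}\{e^{(1+l)/50}-1\}<0.09.$$
Outside these two exceptional events,
$$z_{i^*}-z_i\ge(1+l)/50\tag{9}$$
whenever $l\le b-1$ and $i\ne i^*$ shares its first $l$ bits with $i^*$. Indeed, the difference equals $w_{i^*}-w_i$ if $z_i>0$, and it equals $z_{i^*}>b/50$ otherwise.

*Success.* The probabilities in (8) sum to less than $0.06$. Suppose none of the exceptional events occurs and the current prefix agrees with $i^*$. By (9), the statistic is at least $2\tau_t$ at the correct extension and is zero elsewhere, so the algorithm chooses that extension. By induction it returns $i^*$. The failure probability is less than $0.18<e^{-1}$. ∎

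**Proof of Theorem 3.** Put
$$R=\lceil\log(2/\eta)\rceil,\qquad b=\lceil2\Lambda\rceil+R+8,\qquad\gamma=b^{2\beta_r},\qquad u_t=2^t\gamma^{2^t-1}.$$
Then $u_0=1$, $u_t\ge2u_{t-1}$ and $u_r\ge b$. Let $b_0=0$ and $b_t=\min(b,\lfloor u_t\rfloor)$ for $t\ge1$, stopping at the first $s\le r$ with $b_s=b$. The sequence is strictly increasing, and $1+b_{t-1}\ge u_{t-1}$ for $t\le s$. Therefore
$$\sum_{t=1}^s\frac{b_t}{(1+b_{t-1})^2}\le\sum_{t=1}^s\frac{u_t}{u_{t-1}^2}=\gamma\sum_{t=1}^s2^{2-t}\le4\gamma.$$

Run $R$ copies of Algorithm 1 with independent seeds and noise, concatenating their statistics in each round. A copy that has failed uses the zero statistic. By Lemma 2, the budget is at most $1600\,\varepsilon\sqrt R\,b^{\beta_r}$, which has the stated order.

Output the proposal returned by the first copy that does not fail. The probability that all copies fail, or that some copy returns a zero score, is at most $e^{-R}+Re^{-3b}\le2e^{-R}\le\eta$. Lemma 1(iii), applied to the proposals of all copies together, completes the proof. ∎

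## Appendix C Proofs for Section 3

For a data set $X$ on $G_1\cup\dots\cup G_k$, let $X^{(j)}$ be obtained by setting the rows in $G_1,\dots,G_j$ to zero. Thus $X^{(0)}=X$ and $X^{(k)}=0$. In bounding $\pi_t(k)$ we may fix the seed, since it is independent of the data.

**Proof of Lemma 4.** Let $\theta$ be the statistic, let $\mathcal L(Y)$ be the output list, and let $\pi$ be the probability that this list contains a $k$-good column.

*Step 1: splitting the release.* Set $\sigma_j^2=2^{-j}$ for $j<k$ and $\sigma_k^2=2^{1-k}$, so that $\sum_j\sigma_j^2=1$. With independent $\xi_j\sim\mathcal N(0,\sigma_j^2I)$, define
$$W_j=\theta(X^{(j-1)})-\theta(X^{(j)})+\xi_j,\qquad j=1,\dots,k.$$
Given $X$, the sum $\theta(0)+\sum_jW_j$ has the law of the release. The mean of $W_j$ depends only on $G_j,\dots,G_k$, and it has norm at most $\kappa L_j$.

*Step 2: a tree of data sets.* Build a tree with its root at level $k$ and its leaves at level $1$, in which every internal node has 16 children. It has $N=16^{k-1}$ leaves and $N16^{1-j}$ nodes at level $j$. Give each node at level $j$ an independent copy of $(X_{G_j},\xi_j)$.

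A node and its ancestors determine a message $W_j$. The path to a leaf determines a full data set and a release, with the original joint law, and hence an output list. All leaves share the root's copy of $X_{G_k}$.

Let $V$ be the collection of all messages. Given all the data in the tree, the messages are independent Gaussian vectors. Apply (5) and (6), with pure noise as the reference law. This gives
$$I(X_{G_k};V)\le I(\text{all data};V)\le\sum_{j=1}^kN16^{1-j}\frac{\kappa^2L_j^2}{2\sigma_j^2}\le N\kappa^2\sum_{j=1}^k2^{1-j}\le2N\kappa^2.$$

The union of the leaves' lists is a function of $V$ and has at most $Ne^{L_k}$ elements. Let $H$ be the number of its elements that are heavy on $G_k$. Lemma A.1 with $\lambda=L_k$ yields
$$L_k\,\mathbb EH\le2N\kappa^2+N\le3N\kappa^2.\tag{10}$$

*Step 3: distinct columns.* For a leaf $a$, let $J_a$ be the first column in its list that is $k$-good for its own data set. Put $J_a=\perp$ if there is none. Then $\mathbb P(J_a\ne\perp)=\pi$.

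Suppose leaves $a$ and $a'$ have their lowest common ancestor at level $j+1$. Let $\mathcal F$ be generated by the variables at their common ancestors. Given $\mathcal F$, the variables $J_a$ and $J_{a'}$ are independent and identically distributed. For a column $v$, the event $J_a=v$ requires $v$ to be heavy on a copy of $G_j$ that is independent of $\mathcal F$. By (3),
$$\mathbb P(J_a=J_{a'}\ne\perp)=\mathbb E\sum_v\mathbb P(J_a=v\mid\mathcal F)^2\le e^{-10L_j}\pi.$$
Each leaf has at most $16^j$ such partners. The expected number of unordered pairs with $J_a=J_{a'}\ne\perp$ is therefore at most
$$\frac{N\pi}2\sum_{j\ge1}16^je^{-10L_j}\le\frac{N\pi}2.$$

The number of distinct columns among the $J_a$ is at least the number of leaves with $J_a\ne\perp$ minus the number of these pairs. Every such column is counted by $H$. Hence $\mathbb EH\ge N\pi/2$, and (10) gives $\pi\le6\kappa^2/L_k$. ∎

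**Proof of Lemma 5.** Let $T=(Y_1,\dots,Y_{t-1})$, let $\mathcal L(T,Y_t)$ be the output list, and let $\pi$ be its success probability. With independent $\xi',\xi''\sim\mathcal N(0,I/2)$, write $Y_t=W+\delta+\xi''$, where
$$W=\theta_t(X^{(j)};T)+\xi',\qquad\delta=\theta_t(X;T)-\theta_t(X^{(j)};T).$$
The first $j$ groups contain fewer than $2L_j$ rows, so $\|\delta\|_2\le2\kappa L_j$.

*Step 1: removing the shift.* Let $s=\lceil e^{L_k}\rceil$. Draw independent copies $\xi''_1,\dots,\xi''_s$ of $\xi''$, and set
$$\mathcal U=\bigcup_{i=1}^s\mathcal L(T,W+\xi''_i).$$
Then $|\mathcal U|\le2e^{2L_k}$.

Condition on $(X,T,W)$. Let $\alpha$ and $\alpha_0$ be the probabilities that $\mathcal L(T,W+\delta+\xi'')$ and $\mathcal L(T,W+\xi'')$, respectively, contain a $k$-good column. Then $\mathbb E\alpha=\pi$. By (6) and the assumption on $L_k$,
$$\alpha^2\le e^{8\kappa^2L_j^2}\alpha_0\le e^{L_k/2}\alpha_0.\tag{11}$$
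With $\gamma=e^{L_k/2}$, this gives $s\alpha_0\ge\gamma\alpha^2$. The conditional probability that $\mathcal U$ contains a $k$-good column is thus
$$1-(1-\alpha_0)^s\ge\frac{\gamma\alpha^2}{1+\gamma\alpha^2}\ge\alpha-\frac{\alpha}{1+\gamma\alpha^2}\ge\alpha-\gamma^{-1/2}.$$
Taking expectations, $\mathcal U$ contains a $k$-good column with probability at least $\pi-e^{-L_k/4}$.

*Step 2: shortening the list.* Let $\mathcal L'$ consist of the columns in $\mathcal U$ that are heavy on $G_k$. Apply (5), with the law of $(T,W)$ on the zero data set as the reference. There are fewer than $2L_k$ rows, so the chain rule and (6) give
$$I(X;T,W)\le(t-1)\frac{(2\kappa L_k)^2}2+(2\kappa L_k)^2=2(t+1)\kappa^2L_k^2.\tag{12}$$
The independent variables $\xi''_i$ add no information. Lemma A.1 with $\lambda=L_k$ now yields
$$\mathbb E|\mathcal L'|\le2(t+1)\kappa^2L_k+1\le4t\kappa^2L_k.$$
By Markov's inequality, $\mathbb P(|\mathcal L'|>e^{L_j})\le4t\kappa^2L_ke^{-L_j}$.

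*Step 3: a mechanism with one round fewer.* Regard the rows in $G_{j+1},\dots,G_k$, together with $\xi',\xi''_1,\dots,\xi''_s$, as a seed. This seed is independent of the first $j$ groups and of the noise in the first $t-1$ rounds. The transcript $T$ comes from $t-1$ Gaussian rounds on those groups, each of sensitivity at most $\kappa$.

Both $W$ and $\mathcal L'$ are functions of $T$ and the seed. Output $\mathcal L'$ if $|\mathcal L'|\le e^{L_j}$, and output the empty list otherwise. Any $k$-good column in $\mathcal U$ belongs to $\mathcal L'$ and is $j$-good. Therefore
$$\pi_{t-1}(j)\ge\pi-e^{-L_k/4}-4t\kappa^2L_ke^{-L_j}.\qquad∎$$

**Proof of Proposition 6.** Run the mechanism on the random table $X$, and let $J$ be its output.

*Step 1: choosing the groups.* Since $d\ge e^{24B}$, an all-ones column exists with probability at least $1-\exp(-e^{2B})>0.95$.

Choose the partition $G_1,\dots,G_K$ uniformly at random, independently of $(X,J)$. If column $J$ has at most $B/100$ zeros, its number of zeros in $G_j$ is hypergeometric, with mean and variance at most $L_j/100$. By Chebyshev's inequality, the probability that $J$ is then not $K$-good is at most
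$$\sum_j\frac{L_j/100}{(0.49L_j)^2}<0.1.$$
Hence there is a fixed partition for which
$$\mathbb P(J\text{ is }K\text{-good})\ge0.95\cdot\tfrac23\cdot0.9>\tfrac12.\tag{13}$$
We use this partition from now on.

*Step 2: $\kappa\ge2$.* By the chain rule and (6), the transcripts on neighboring data sets have divergence at most $\kappa^2/2$. Combining (7) with (5), applied conditionally on the other rows, gives $I(X;J)\le B\kappa^2/2\le L_K\kappa^2$. Apply Lemma A.1 with $s=1$ and $\lambda=10L_K$. Together with (13), it gives $5L_K\le L_K\kappa^2+1$, so $\kappa\ge2$.

*Step 3: counting rounds.* Let $g$ be the power of two in $[64\kappa^2,128\kappa^2)$, and put $\ell_t=g^{2^t-1}$. Then $\ell_1=g$ and $\ell_t=g\ell_{t-1}^2$.

Suppose $\ell_r\le L_K$. Then each $\ell_t$ with $t\le r$ equals $L_{k_t}$ for some $k_t\le K$. Lemma 4 gives $\pi_1(k_1)\le6/64$.

For $t\ge2$, Lemma 5 applies with $j=k_{t-1}$ and $k=k_t$. Writing $\ell=\ell_{t-1}$, we have $t\le\ell$, $4\kappa^2\le\ell$ and $4\ell\le\ell_t\le\ell^3$. The two error terms in that lemma therefore sum to at most $2\ell^5e^{-\ell}$. Consequently,
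$$\pi_r(k_r)\le\frac6{64}+\sum_{\ell\ge64}2\ell^5e^{-\ell}<0.1.$$
This contradicts (13), since the rows in the groups after $G_{k_r}$ can be treated as part of the seed.

Thus $\ell_r>L_K$. Both are powers of two, so $\ell_r\ge2^K>B$. It follows that $128\kappa^2>B^{2\beta_r}$, and hence $\kappa>B^{\beta_r}/12$. ∎

**Proof of Theorem 7.** The upper bound is Theorem 3 with $\Lambda=\log d$ and $\eta=1/4$.

For the lower bound, suppose an $r$-round Gaussian mechanism with budget $\mu$ is a $1/4$-simulation of the stated exponential mechanism. By (4), its error is at most $4(\log d)/\varepsilon$ with probability at least $3/4-1/d\ge2/3$.

Let $m=\lceil400(\log d)/(\varepsilon B)\rceil$. Since $\varepsilon\le1$, we have $mB\le401(\log d)/\varepsilon\le n$ and $m\le C/\varepsilon$. Given $B$ records, repeat each one $m$ times, pad with zero records up to size $n$, and run the simulator.

By the triangle inequality, this is an $r$-round Gaussian mechanism with budget $m\mu$ on the original $B$ records. Since $4(\log d)/\varepsilon\le mB/100$, it satisfies the hypothesis of Proposition 6. Therefore
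$$\mu\ge\frac{B^{\beta_r}}{12m}\ge c\,\varepsilon(\log d)^{\beta_r}.\qquad∎$$

**Proof of Corollary 8.** Take $A\ge2C$, with $c$ and $C$ from Theorem 7. The condition $2^{r+1}-2\ge(\log\log d)/\log(A/c)$ is necessary for $\mu_r^*(d,\varepsilon)\le A\varepsilon$. The same condition with $C$ in place of $c$ is sufficient. Taking logarithms proves the claim. ∎

## Appendix D Proofs for Sections 4 and 5

A standard Laplace variable is the sum of two independent variables with characteristic function $(1+u^2)^{-1/2}$. Their density is $h(x)=K_0(|x|)/\pi$, where $K_0$ is the modified Bessel function.

**Lemma D.1.** There is an absolute constant $C_0\ge1$ such that, for all $\delta\in\mathbb R$,
$$\int\frac{h(x-\delta)^2}{h(x)}\,dx\le e^{C_0|\delta|}.$$

*Proof.* We use standard properties of $K_0$. The density $h$ is positive, square integrable and decreasing in $|x|$. On $|x|\ge1$, it is of order $|x|^{-1/2}e^{-|x|}$ and has a bounded logarithmic derivative.

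Let $|\delta|\le1$. The integral equals $1+\int\{h(x-\delta)-h(x)\}^2/h(x)\,dx$. The region $|x|>2$ contributes $O(\delta^2)$. On $|x|\le2$ the denominator is bounded below, and Plancherel's identity gives
$$\int\{h(x-\delta)-h(x)\}^2dx=\frac1\pi\int\frac{1-\cos u\delta}{1+u^2}\,du=1-e^{-|\delta|}.$$
The integral in the lemma is therefore at most $1+C|\delta|$.

For $|\delta|>1$, use $1/h(x)\le Ce^{3|x|/2}$ and $\int h(x)^2e^{3|x|/2}dx<\infty$. These bound the integral by $Ce^{3|\delta|/2}$. ∎

**Proof of Theorem 9.** *Upper bound.* Run Algorithm 1 with Laplace noise and $\tau_t=4b_t$, keeping the definition of $a_t$ in terms of $\tau_t$. Inequality (8) still holds, so both probability bounds in Lemma 2 remain valid.

In the proof of Theorem 3, take $\eta=1/4$, $\Lambda=\log d$ and $u_t=2^tb^{t/r}$. Then $a_t\le800b^{1/r}$. The concatenated statistic has $L_1$-sensitivity at most $4Ra_t\varepsilon\le C\varepsilon(\log d)^{1/r}$.

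*Lower bound.* Define $\pi_t(k)$ as in Section 3.1, using Laplace mechanisms of level $\kappa\ge1$. With no rounds, (3) gives $\pi_0(j)\le e^{-9L_j}$.

Let $t\ge1$ and $L_k\ge4C_0\kappa L_j$. Repeat the proof of Lemma 5, giving $\xi'$ and $\xi''$ independent coordinates with density $h$. The noise law enters that proof only through (11) and (12).

- Since $\|\delta\|_1\le2\kappa L_j$, Lemma D.1 and the Cauchy–Schwarz inequality give $\alpha^2\le e^{2C_0\kappa L_j}\alpha_0\le e^{L_k/2}\alpha_0$. This replaces (11).
- A shift by a vector $v$ has divergence at most $\|v\|_1$ for Laplace noise. For noise with density $h$, it has divergence at most $C_0\|v\|_1$, by Lemma D.1 and Jensen's inequality. Thus (12) becomes $I(X;T,W)\le2C_0t\kappa L_k$.

We obtain $\mathbb E|\mathcal L'|\le3C_0t\kappa$, and hence
$$\pi_t(k)\le\pi_{t-1}(j)+3C_0t\kappa e^{-L_j}+e^{-L_k/4}.$$

Choose powers of two $g\in[4C_0\kappa,8C_0\kappa)$ and $\ell_0\in[4\log g,8\log g)$. Put $\ell_t=g^t\ell_0$. Then $e^{-\ell_t/4}\le e^{-\ell_{t-1}}\le g^{-4t}$. If $\ell_r\le L_K$, the recursion bounds the probability of outputting a $K$-good column by
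$$e^{-9}+\sum_{t\ge1}(tg+1)g^{-4t}<0.1.$$

Inequality (13) did not use the noise law. So if a Laplace mechanism of level $\kappa\ge1$ solves the task of Proposition 6, then $8g^r\log g>\ell_r>B$. For large $d$, considering the cases $g\le B$ and $g>B$ gives $g\ge\{B/(8\log B)\}^{1/r}$. Therefore
$$\kappa\ge c\,(\log d/\log\log d)^{1/r}.$$
When $d$ is large in terms of $r$, the right side exceeds one. This excludes level one, and so also every smaller level. The replication in the proof of Theorem 7 multiplies the level by $m\le C/\varepsilon$, and the lower bound follows. ∎

**Proof of Theorem 10.** For (i), apply Theorem 3 with $\eta=1/4$ to the exponential mechanism with $\varepsilon=c\mu/(\log d)^{\beta_r}$. For small enough $c$, the simulator has budget $\mu$. By (4), its error is at most $4(\log d)/\varepsilon$ with probability at least $2/3$.

For (ii), let $\kappa^*=\max\{2,B^{\beta_r}/12\}$, and let $m$ be the largest integer with $m\mu<\kappa^*$. Since $\mu\le1$, we have $m\ge1$, and so $2m\ge m+1\ge\kappa^*/\mu$. Also $mB\le2B^{1+\beta_r}/\mu\le n$.

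Suppose the error were at most $mB/100$ with probability at least $2/3$ on every data set. Repeating each of $B$ records $m$ times and padding with zero records would then solve the task of Proposition 6 with budget $m\mu<\kappa^*$, which is impossible. Finally,
$$\frac{mB}{100}\ge\frac{B^{1+\beta_r}}{2400\,\mu}\ge\frac{c\,(\log d)^{1+\beta_r}}{\mu}.\qquad∎$$
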